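# Polynomial Error Bounds for Positive Semidefinite Matrix Completion from Overlapping Blocks, at Fixed Rank and Fixed Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $n\times n$ matrix $A=CC^T$ of known rank $r$ from $k$ noisy principal submatrices. The submatrices cover all indices, and each one after the first shares at least $r$ indices with the union of its predecessors. The error bound of Bishop and Yu for this problem is exponential in $k$. We prove a bound that is polynomial in $k$ for random and smoothed matrices of fixed rank and fixed smoothing level $\sigma$. Precisely, let the rows of $C$ be independent, with second moments at most one and coordinatewise conditional densities at most $1/\sigma$. For every fixed pattern, with probability at least $1-\delta$, an efficient algorithm has error at most
$$n\,(2rk/\delta)^{O(r\log(2r/\sigma))}\,\epsilon$$
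against all adversarial noise of size $\epsilon$ per block. For $r\ge3$ and $\sigma\le1/(100r)$, we construct patterns and distributions for which every estimator needs a degree of order $\log(1/\sigma)$. The degree is therefore optimal in that range up to a factor $O(r)$.

## 1 Introduction

A covariance or similarity matrix is often measured one group of variables at a time. The data are then principal submatrices, or *blocks*, of a symmetric positive semidefinite (SPSD) matrix. Bishop and Yu [1] showed that a rank $r$ matrix $A=CC^T$ can be recovered by aligning the blocks in sequence, provided that each block meets the union of the earlier ones in a submatrix of rank $r$. For $k$ blocks with errors of size $\epsilon$, their main result (Theorem 4 of [1]) is
$$\|\hat A-A\|_F\le 2G^{k-1}L\|C\|_F\sqrt{r\epsilon}+G^{2k-2}L^2r\epsilon. \tag{1}$$
Here $L$ depends on the eigenvalue gaps of the blocks, and $G\ge16$ for every matrix. The bound thus requires exponentially small noise, even when $C$ is Gaussian.

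Later work has refined this analysis in several settings. Chang, Zheng and Allen [2] gave entrywise bounds for the same sequential algorithm. Zheng and Tang [3] obtained much stronger bounds under independent noise, along chains in which consecutive blocks share at least $r$ indices. Zheng, De and Kunisky [4] align all blocks jointly, and analyze the alignment in ranks one and two. The patterns of [1] need not contain such chains, since a block may take each of its $r$ old indices from a different earlier block.

In the related problem of recovering point configurations, Arias-Castro and Vishwanath [5] proved a bound for sequential placement that is linear in the noise, with a constant exponential in the number of steps. Chaudhury, Khoo and Singer [6] bounded the error of global registration in terms of spectral quantities of the instance.

We keep the full class of patterns of [1], including overlaps of exactly $r$, and we keep adversarial noise. In the spirit of smoothed analysis [7], we assume some randomness in the factor $C$. Under this assumption we make three contributions.

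- We replace the exponential in (1) by a polynomial in $k$, for fixed rank and smoothing. The bound holds with high probability. It is linear in $\epsilon$, holds at every noise level, and needs no eigenvalue gaps.
- We attain the bound with polynomially many real arithmetic operations.
- We show that the degree has the optimal order in the smoothing level, for each fixed $r\ge3$ and small smoothing.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. The rows of $C$ are $c_j\in\mathbb R^r$, viewed as column vectors, and $C_S=C(S,:)$. The Euclidean norm is $|\cdot|$, and $\mathbb B$ is the closed unit ball of the space at hand.

A matrix $B$ has singular values $s_1(B)\ge s_2(B)\ge\cdots$, operator norm $\|B\|$ and pseudoinverse $B^+$. We put $\|B\|_p^p=\sum_i s_i(B)^p$. Horizontal concatenation is $[B,B']$, and $\operatorname{sym}B$ and $\operatorname{skew}B$ are $(B\pm B^T)/2$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only. Logarithms are natural.

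### 2.2 Assumptions

Let $\rho_1,\dots,\rho_k\subseteq[n]$ be fixed sets. Put $\Omega=\bigcup_l\rho_l\times\rho_l$ and $\iota_l=\rho_l\cap\bigcup_{j<l}\rho_j$. The first two assumptions are the conditions of [1] on the pattern, with the blocks listed in an admissible order.

**A1.** $\bigcup_l\rho_l=[n]$.

**A2.** $|\rho_1|\ge r$, and $|\iota_l|\ge r$ for $l\ge2$.

For $0<\sigma\le1$, call a random vector $c\in\mathbb R^r$ *$\sigma$-diffuse* if $\mathbb E|c|^2\le1$ and each coordinate has a conditional density, given the other coordinates, of at most $1/\sigma$.

**A3.** $A=CC^T$, where the rows of $C\in\mathbb R^{n\times r}$ are independent and $\sigma$-diffuse.

Independent $N(0,1/r)$ entries satisfy A3 with $\sigma=r^{-1/2}$. Another example is any fixed matrix with rows of norm at most $1/2$, perturbed by independent $N(0,\sigma^2)$ entries with $\sigma\le1/(2\sqrt r)$.

We observe matrices $\tilde A_1,\dots,\tilde A_k$ with
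$$\|\tilde A_l-A(\rho_l,\rho_l)\|_F\le\epsilon\qquad(l\in[k]). \tag{2}$$
The errors may depend on $C$, and $\tilde A_l$ need not be SPSD. Take each entry from the first block containing it, and symmetrize. This gives a symmetric array $\tilde A$ on $\Omega$ with
$$\eta:=\|(\tilde A-A)|_\Omega\|_F\le\sqrt k\,\epsilon .$$

## 3 A Recovery Algorithm

Using only the pattern, choose *anchor sets* $N_1\subseteq\rho_1$ and $N_l\subseteq\iota_l$ for $l\ge2$, each of size $r$. If index $j$ first appears in block $l$, put $N(j)=N_l$.

Let $m=|\bigcup_lN_l|\le rk$. Renumber the indices so that $N_1=[r]$, the other anchors follow in order of first appearance, and the non-anchors come last. For each $j>r$, the set $N(j)$ then consists of anchors smaller than $j$, and $N(j)\cup\{j\}$ lies in a block.

Let $\Omega_j=\Omega\cap[j]^2$. For $X,V\in\mathbb R^{j\times r}$ define
$$J_XV=(XV^T+VX^T)|_{\Omega_j}.$$
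This Jacobian is the completion matrix of Singer and Cucuringu [8].

**Algorithm 1.**

1. Let $X$ be a Cholesky factor of $\tilde A([r],[r])$.
2. For $j=r+1,\dots,m$:
   - (a) Append the row $x_j=X_{N(j)}^{-1}\tilde A(N(j),j)$.
   - (b) Replace $X$ by $X+J_X^+\big((\tilde A-XX^T)|_{\Omega_j}\big)$.
3. Append the rows $j>m$ by the formula in step 2(a).
4. Project each $x_j$ onto the centered ball of radius $1+|\tilde A_{jj}|^{1/2}$. Return $\hat A=XX^T$.

If the factor in step 1 or a required inverse does not exist, return $\hat A=0$.

The algorithm solves at most $rk$ linear least squares problems, each with at most $r^2k$ unknowns, and at most $n$ systems of size $r$. Step 2(b) is one Gauss–Newton step. It lets new entries correct all earlier rows, as is common in bundle adjustment [9].

## 4 Recovery from Noisy Blocks

Our main result is the following.

**Theorem 1.** *There is an absolute constant $\gamma_0$ with the following property. Assume A1–A3 and let $0<\delta<1$. With probability at least $1-\delta$ over $C$, simultaneously for all $\epsilon\ge0$ and all data satisfying (2), Algorithm 1 gives*
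$$\|\hat A-A\|_F\le n\left(\frac{2rk}{\delta}\right)^{\gamma_0r\log(2r/\sigma)}\epsilon .$$
*On the same event, the bound holds with $\hat A$ replaced by any SPSD matrix of rank at most $r$ whose blocks satisfy (2).*

There is no restriction on the sizes of the blocks or on the number of blocks containing an index. For Gaussian factors the exponent is $O(r\log 2r)$.

The proof has a deterministic part and a probabilistic part. Let $\kappa\in[1,\infty]$ be the least number such that $|c_j|\le\kappa$ for $j\le m$, $\|C_{N_l}^{-1}\|\le\kappa$ for $l\le k$, and
$$\min_{K=-K^T}\|V-C_{[j]}K\|_F\le\kappa\,\|J_{C_{[j]}}V\|_F\qquad(r\le j\le m,\ V\in\mathbb R^{j\times r}). \tag{3}$$

**Theorem 2.** *Assume A1 and A2, and let $C$ be any matrix with $\kappa<\infty$. For all data satisfying (2),*
$$\|\hat A-A\|_F\lesssim\kappa^6\,(n+\|C\|_F^2)\sqrt k\,\epsilon .$$
*The same holds with $\hat A$ replaced by any SPSD matrix of rank at most $r$ whose blocks satisfy (2).*

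**Theorem 3.** *Assume A1–A3 and let $0<\delta<1$. With probability at least $1-\delta$,*
$$\kappa\le(2rk/\delta)^{O(r\log(2r/\sigma))}.$$

The idea behind Theorem 3 is that a new row can amplify only the disagreement between earlier local coordinate frames. The same row also measures a random component of that disagreement. We compare these two effects through the volumes of enclosing ellipsoids, integrated over all scales. With a suitable weight on the scales, the measurement wins on average, and the integral is a supermartingale.

The last theorem shows that the factor $\log(1/\sigma)$ in the exponent is needed.

**Theorem 4.** *Let $r\ge3$, $0<\sigma\le1/(100r)$ and $k\ge2$. There are $n\le rk$, a pattern of $k$ blocks and a distribution of $C$, satisfying A1–A3, with the following property. Suppose that an estimator achieves $\|\hat A-A\|_F\le\Gamma\epsilon$, for all $\epsilon>0$ and all data satisfying (2), on a set of factors $C$ of positive probability. Then*
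$$\Gamma\ge\frac{\sqrt\sigma}{32}\,(k-1)^{\frac15\log(1/\sigma)}.$$
*The estimator may know $\epsilon$ and the distribution.*

## 5 Discussion

For fixed $r\ge3$ and $\sigma\le1/(100r)$, Theorems 1 and 4 show that the best degree of a bound valid for all patterns and all $\sigma$-diffuse factors has order $\log(1/\sigma)$. In particular, no such bound is polynomial in $n$, $k$ and $1/\sigma$ jointly. We do not know whether the factor $r$ in the exponent can be removed. Theorem 1 excludes a set of matrices of probability $\delta$, which may depend on the pattern. We have not optimized the constants.

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

*Proof.* Apply Theorem 3 with $\delta/2$. By Markov's inequality, $\|C\|_F^2\le2n/\delta$ with probability at least $1-\delta/2$. On the intersection of the two events, Theorem 2 gives both claims once $\gamma_0$ is large enough. ∎

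### A.2 Proof of Theorem 2

*Proof.* Let $\eta_0=1/(200\kappa^6)$. If $\eta>\eta_0$, step 4 ensures that
$$\|\hat A-A\|_F\le\operatorname{tr}\hat A+\operatorname{tr}A\le2n+3\|C\|_F^2+2\sqrt n\,\eta\lesssim\kappa^6(n+\|C\|_F^2)\eta .$$

Suppose now that $\eta\le\eta_0$. We show by induction that, after row $j$ has been processed,
$$\min_{O^TO=I}\|X-C_{[j]}O\|_F\le4\kappa\eta\qquad(r\le j\le m). \tag{4}$$

Let $A_0$ and $\tilde A_0$ be the leading $r\times r$ blocks of $A$ and $\tilde A$. Since $A_0\succeq\kappa^{-2}I$, both are positive definite. The matrix $D=\tilde A_0^{1/2}-A_0^{1/2}$ solves $\tilde A_0^{1/2}D+DA_0^{1/2}=\tilde A_0-A_0$. Taking the inner product with $D$ gives $\|D\|_F\le\kappa\eta$. This proves (4) for $j=r$.

Assume (4) for $j-1$, and rotate $C$ to attain the minimum. Then $\|X_{N(j)}^{-1}\|\le2\kappa$, so
$$|x_j-c_j|\le2\kappa\big(|(\tilde A-A)(N(j),j)|+4\kappa\eta|c_j|\big). \tag{5}$$
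The right side is at most $10\kappa^3\eta$.

After step 2(a), rotate $C$ optimally again and put $\Delta=C_{[j]}-X$. Then $X^T\Delta$ is symmetric and $\|\Delta\|_F\le14\kappa^3\eta$. In particular, $\|\Delta\|_F^2\le\eta$ and $\|\Delta\|_F\le1/(4\kappa)$.

By (3), the kernel of $J_{C_{[j]}}$ has dimension $\binom r2$, and its nonzero singular values are at least $1/\kappa$. Also $\|J_X-J_{C_{[j]}}\|\le1/(2\kappa)$, and $X$ has rank $r$. Hence $\ker J_X=\{XK:K=-K^T\}$ and $\|J_X^+\|\le2\kappa$. The matrix $\Delta$ is orthogonal to this kernel, and
$$(\tilde A-XX^T)|_{\Omega_j}=J_X\Delta+(\tilde A-A+\Delta\Delta^T)|_{\Omega_j}.$$
Step 2(b) therefore leaves an error of at most $2\kappa(\eta+\|\Delta\|_F^2)\le4\kappa\eta$. This proves (4).

Inequality (5) also applies to the rows in step 3. After that step, with $C$ suitably rotated,
$$\|X-C\|_F\le8\kappa^2(1+\|C\|_F)\eta .$$
Step 4 cannot increase this error, because $|c_j|^2\le|\tilde A_{jj}|+1$. The first claim follows from $\|XX^T-CC^T\|_F\le2\|C\|_F\|X-C\|_F+\|X-C\|_F^2$.

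For the second claim, use the blocks of $A'=C'C'^T$, with $C'\in\mathbb R^{n\times r}$, as data. If $\eta>\eta_0$, use $\|A'-A\|_F\le\operatorname{tr}A'+\operatorname{tr}A\le2\|C\|_F^2+\sqrt n\,\eta$. If $\eta\le\eta_0$, all required inverses exist, as shown above. Steps 1, 2(a) and 3 then reproduce the rows of $C'$ up to one orthogonal matrix, while steps 2(b) and 4 change nothing. Thus $\hat A=A'$, and the first claim applies. ∎

### A.3 Proof of Theorem 3

We first define the potential. Put
$$\Lambda=\frac{32r}{\sigma},\qquad\alpha=\frac1{\log\Lambda},\qquad\beta=\frac{\alpha}{\gamma_1r},$$
where $\gamma_1\ge64$ is an absolute constant fixed in Lemma 5. Note that $\alpha<1/3$ and $\Lambda^\alpha=e$.

For a bounded subset $\mathcal X$ of a finite-dimensional Euclidean space $H$, define
$$\Psi(\mathcal X)=\min\{\log\det G:\ G\succeq I,\ G\succeq xx^T\text{ for all }x\in\mathcal X\},$$
$$\Phi(\mathcal X)=\int_0^\infty\Psi(\mathcal X/\theta)\,\theta^{\beta-1}\,d\theta .$$
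Thus $\Psi$ measures the Löwner–John ellipsoid of $\mathbb B\cup\pm\mathcal X$. The use of a small power $\beta$ is inspired by the fractional moment method [10].

We identify linear functionals on $H$ with vectors. Restricting a functional to a subspace then means projecting its vector. For a linear map $W:H\to\mathbb R^{r\times r}$, put
$$\langle W\rangle=\{a^TW(\cdot)b:\ |a|,|b|\le1\}\subseteq H.$$

*Proof.* We bound an idealized error recursion, and then compare it with (3).

**Step 1: the recursion.** List each anchor set in increasing order, and let $\mathcal S$ be the family of all nonempty initial segments of these lists. Then $|\mathcal S|\le rk$. Let $P_T$ be the orthogonal projection onto $\operatorname{span}\{c_i:i\in T\}$.

Write each $T\in\mathcal S$ as $T=S\cup\{j\}$, where $j=\max T$ and $S=T\setminus\{j\}$. Put
$$w_T=(I-P_S)c_j,\qquad U_T=I-\frac{c_jw_T^T}{|w_T|^2},\qquad\Theta_S(Z)=ZP_S-\operatorname{sym}(P_SZP_S).$$
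Almost surely $w_T\ne0$. The map $\Theta_S$ is a projection onto the matrices $W$ such that $W=WP_S$ and $P_SW$ is skew-symmetric.

Let $H$ be the space of tuples $x=(\Xi_T)_{T\in\mathcal S}$ of $r\times r$ matrices, so that $\dim H\le r^3k$. We define linear functions of $x$. Set $M_T=0$ for $T\subseteq[r]$, including $T=\emptyset$. For $j=r+1,\dots,m$ and each $T\in\mathcal S$ with $\max T=j$, set
$$K_j=\operatorname{skew}M_{N(j)},\qquad W_T=\Theta_S(M_S-K_j+\Xi_T),\qquad M_T=K_jP_T+W_TU_T. \tag{6}$$
Let $H_r=H$, and
$$H_j=\{x\in H_{j-1}:\ c_j^TW_T(x)=0\text{ whenever }\max T=j\}.$$
Let $\mathcal X_j$ be the orthogonal projection onto $H_j$ of the absolutely convex hull of $\mathbb B\cup\bigcup_{\max T\le j}\langle M_T\rangle$.

**Step 2: the supermartingale.** The objects $H_{j-1}$, $\mathcal X_{j-1}$ and $K_j$ depend only on $c_1,\dots,c_{j-1}$. So do $P_S$ and $W_T$ when $\max T=j$.

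Restrict all maps to $H_{j-1}$. Then $\langle K_j\rangle$, $\langle M_S\rangle$ and $\langle\Xi_T\rangle$ lie in $\mathcal X_{j-1}$. The identity
$$a^T\Theta_S(Z)b=(a-\tfrac12P_Sa)^TZP_Sb-\tfrac12(P_Sb)^TZP_Sa$$
shows that $\langle W_T\rangle\subseteq5\mathcal X_{j-1}$. By Lemma 5, $\Phi(\mathcal X_j)$ is a nonnegative supermartingale.

By the maximal inequality, with probability at least $1-\delta/2$ we have $\Phi(\mathcal X_j)\le2\Phi(\mathbb B)/\delta$ for all $j$. Lemma 1(d) then gives
$$\|M_T(x)\|\le\Gamma_0|x|\quad(x\in H_j,\ \max T\le j),\qquad\Gamma_0=(2r^3k/\delta)^{1/\beta}. \tag{7}$$

Put $L=8r^2k/(\sigma\delta)$. By Markov's inequality and Lemma 2, with probability at least $1-\delta/2$,
$$|c_j|\le L\quad(j\le m),\qquad\|C_{N_l}^{-1}\|\le L\quad(l\le k). \tag{8}$$
Assume (7) and (8) from now on. For $T\in\mathcal S$ we then have $\|C_T^+\|\le L$, $|w_T|\ge1/L$ and $\|U_T\|\le2L^2$.

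**Step 3: true errors nearly satisfy the recursion.** Fix $r\le j_0\le m$ and $V\in\mathbb R^{j_0\times r}$ with $\|J_{C_{[j_0]}}V\|_F\le1$. Write $v_i$ for its rows and $e_{ij}=c_i^Tv_j+c_j^Tv_i$. In this step and the next, all indices are at most $j_0$. Every pair $(i,j)$ that we use lies in a block.

Define $M_T^*$ by $M_T^*c_i=v_i$ for $i\in T$ and $M_T^*=M_T^*P_T$. Since $2C_T\operatorname{sym}(P_TM_T^*)C_T^T=(e_{ij})_{i,j\in T}$,
$$\|\operatorname{sym}(P_TM_T^*)\|\le L^2/2. \tag{9}$$
Subtract a matrix $C_{[j_0]}K$, with $K$ skew-symmetric, from $V$ to make $M_{[r]}^*$ symmetric. This leaves the $e_{ij}$ unchanged. It gives $\|M_T^*\|\le L^2/2$ for $T\subseteq[r]$.

For $j>r$, put $K_j^*=\operatorname{skew}M_{N(j)}^*$ and $g_j=v_j-K_j^*c_j$. For $i\in N(j)$ we have $e_{ij}=c_i^T(g_j+\operatorname{sym}(M_{N(j)}^*)c_j)$. Hence
$$|g_j|\le L+L^3/2\le L^3.$$

Now let $T=S\cup\{j\}$ with $j=\max T>r$, and put $Z_T=(M_S^*-K_j^*)P_S$. For $i\in S$ we have $c_j^TZ_Tc_i=e_{ij}-c_i^Tg_j$. Thus $|Z_T^Tc_j|\le L+L^3$, and (9) gives $|\Theta_S(Z_T)^Tc_j|\le2L^3$. Define
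$$W_T^*=\Theta_S(Z_T)-\frac{w_Tc_j^T\Theta_S(Z_T)}{|w_T|^2}.$$
Since $P_Sw_T=0$ and $c_j^Tw_T=|w_T|^2$, we obtain
$$\Theta_S(W_T^*)=W_T^*,\qquad c_j^TW_T^*=0,\qquad\|W_T^*-Z_T\|\le3L^4. \tag{10}$$

We also have the exact identity
$$M_T^*=K_j^*P_T+Z_TU_T+g_jw_T^T/|w_T|^2 .$$
To check it, apply both sides to $c_i$ for $i\in S$, to $c_j$, and to the kernel of $P_T$. It follows that
$$\|M_T^*-K_j^*P_T-W_T^*U_T\|\le6L^6+L^4\le7L^6. \tag{11}$$

**Step 4: comparison.** Construct $x\in H$ in order of increasing $j=\max T$. For $r<j\le j_0$, set
$$\Xi_T=W_T^*-(M_S(x)-K_j(x))P_S.$$
The right side involves only coordinates already chosen. Set all other coordinates to zero.

Then $W_T(x)=W_T^*$, so $x\in H_{j_0}$ by (10). By (6) and (11),
$$\|M_T(x)-M_T^*\|\le\|M_{N(j)}(x)-M_{N(j)}^*\|+7L^6.$$
These errors accumulate additively, so each is at most $7mL^6\le7L^7$. Together with (10), this gives $\|\Xi_T\|\le15L^7$, and hence $|x|\le15L^8$.

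Now (7) yields $\|M_T^*\|\le16\Gamma_0L^8$. Therefore $|v_j|\le17\Gamma_0L^9$ for every $j\le j_0$, and $\|V\|_F\le17\Gamma_0L^{10}$. By homogeneity and (8),
$$\kappa\le17\Gamma_0L^{10}.$$
Since $1/\beta=\gamma_1r\log(32r/\sigma)$, this is the claimed bound. ∎

### A.4 Proof of Theorem 4

*Proof.* **The distribution.** Each row has a center, and its coordinates are independent and uniform on intervals of length $\sigma$ about that center. The rows are independent. There are $r-3$ *hub* indices, with centers $e_4/2,\dots,e_r/2$, where $e_p$ are the standard basis vectors. The other indices form triples called *ports*, with centers $e_1/2,e_2/2,e_3/2$. Each row is within $\zeta=\sqrt r\sigma/2\le1/200$ of its center, so A3 holds.

**The pattern.** The first block consists of the hubs and one port. Each later block consists of the hubs, three old indices and a new port. We define a *link* from an input port to an output port recursively.

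- A link of level $0$ is one block. Its three old indices are the input, and its new port is the output.
- A link of level $h+1$ consists of three consecutive stages $p=1,2,3$. Stage $p$ builds three links of level $h$ on its input. From each of their outputs it selects the index with center $e_p/2$. These are the old indices of one further block, whose new port is the output of the stage.

A link of level $h$ has $k_h$ blocks, where $k_0=1$ and $k_{h+1}=9k_h+3$. Thus $k_h\le12^h$. Attach a link of level $h=\lfloor\log_{12}(k-1)\rfloor$ to the first port, and repeat the first block until there are $k$ blocks. Then A1 and A2 hold, and $n\le rk$.

**A motion that the blocks barely detect.** Fix any realization of $C$. Let $U$ be the three-dimensional orthogonal complement of the hub rows, and write $\bar c$ for the projection of $c$ onto $U$. The matrix of hub rows is within $r\sigma/2\le1/200$ of its center in operator norm. Hence
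$$|\bar y|\ge0.9|y|\qquad(y\in\operatorname{span}\{e_1,e_2,e_3\}). \tag{12}$$

Orient $U$. Say that index $i$ *moves with* $\omega\in U$ if $v_i=\omega\times\bar c_i$. The map $c\mapsto\omega\times\bar c$ is skew-symmetric and vanishes on the hub rows. So $CV^T+VC^T$ vanishes on any block whose indices all move with one $\omega$.

We claim the following for a link of level $h$ and any $\omega_0,\omega\in U$. If the hubs are at rest and the input moves with $\omega_0$, then $V$ can be extended so that the output moves with $\omega_0+\omega$ and
$$\|(CV^T+VC^T)(\rho,\rho)\|_F\le5\sigma^{h/2}|\omega| \tag{13}$$
for every block $\rho$ of the link.

By subtracting a common motion, we may take $\omega_0=0$. At level $0$, only the 18 entries between the two ports can be nonzero, and each has size at most $|\omega|$.

At level $h+1$, use (12) to write $\omega=\omega_1+\omega_2+\omega_3$, with $\omega_p$ parallel to $\bar e_p$ and $|\omega_p|\le2|\omega|$. Stage $p$ will supply the increment $\omega_p$. A row $c$ selected in this stage satisfies $|\bar c|\ge0.4$ and $|\omega_p\times\bar c|\le\zeta|\omega_p|$. Let $\omega'$ be the component of $\omega_p$ orthogonal to $\bar c$. Then
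$$\omega'\times\bar c=\omega_p\times\bar c,\qquad|\omega'|\le5\zeta|\omega|\le\sqrt\sigma\,|\omega|.$$
Give the corresponding link of level $h$ the increment $\omega'$, and give the new port the increment $\omega_p$. All indices in the last block of the stage then move with the same vector. The claim follows by induction.

Take index $a$ with center $e_1/2$ in the first port, and index $b$ with center $e_2/2$ in the final output. By (12), both singular values of $[\bar c_a,\bar c_b]$ are at least $0.4$, so $|\bar c_a\times\bar c_b|\ge0.16$. Apply the claim with $\omega_0=0$ and with $\omega$ a unit vector along this cross product. Then
$$\|CV^T+VC^T\|_F\ge0.16. \tag{14}$$

**The estimator.** Let $\mathcal G$ be the set on which the guarantee holds. For $C,C'\in\mathcal G$, use the averages of the blocks of $A$ and $A'=C'C'^T$ as data. The triangle inequality gives
$$\|A'-A\|_F\le\Gamma\max_l\|(A'-A)(\rho_l,\rho_l)\|_F .$$
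The set $\mathcal G$ has positive Lebesgue measure, so it contains a density point $C$. For the matrix $V$ constructed at $C$, there are points $C'=C+tV+o(t)$ in $\mathcal G$ as $t\downarrow0$. Divide the last inequality by $t$ and use (13) and (14). This gives $\Gamma\ge\sigma^{-h/2}/32$. The theorem follows from $h\ge\log_{12}(k-1)-1$ and $2\log12<5$. ∎

## B Technical Results

We use the notation of Section A.3 and three classical facts. For the first two, see [11].

- **Rotfel'd's inequality.** For $0<p\le1$, $\|B+B'\|_p^p\le\|B\|_p^p+\|B'\|_p^p$. The same bound therefore holds for $[B,B']$.
- **Horn's inequality.** For $p>0$ and every $d$, $\sum_{i\le d}s_i(BB')^p\le\sum_{i\le d}s_i(B)^ps_i(B')^p$.
- **The Hilbert transform.** The operator $g\mapsto\mathrm{p.v.}\int g(t)(t-s)^{-1}dt$ has norm $\pi$ on $L^2(\mathbb R;\mathbb R^d)$.

Let $d(\mathcal X)$ be the least dimension of a subspace that is within distance $1$ of every point of $\mathcal X$.

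**Lemma 1.** *Let $\mathcal X,\mathcal X'\subseteq H$ be bounded.*

*(a) $\Psi$ is monotone. It is unchanged by taking absolutely convex hulls, or by replacing $H$ with a subspace containing the set. Also $\Psi(\mathcal X\cup\mathcal X')\le\Psi(\mathcal X)+\Psi(\mathcal X')$.*

*(b) If $G$ attains $\Psi(\mathcal X)$, then $\Psi(\mathcal X\cup G^{1/2}\mathcal X')\le\Psi(\mathcal X)+\Psi(\mathcal X')$.*

*(c) If $\mathcal Z\subseteq\mathcal X$ and $\Pi$ projects orthogonally onto $\mathcal Z^\perp$, then $\Psi(\Pi\mathcal X)+\Psi(\mathcal Z)\le\Psi(\mathcal X)$.*

*(d) $\Phi(a\mathcal X)=a^\beta\Phi(\mathcal X)$ for $a>0$. Moreover $\Phi(\mathbb B)=2\beta^{-2}\dim H$, and $\Phi(\mathcal X)\ge2\beta^{-2}|x|^\beta$ for $x\in\mathcal X$.*

*(e) $\int_0^\infty d(\mathcal X/\theta)\,\theta^{\beta-1}d\theta\le2\beta\,\Phi(\mathcal X)$.*

*Proof.* The constraint $G\succeq xx^T$ is equivalent to $x^TG^{-1}x\le1$. For a decomposition $H=E\oplus E^\perp$, the Schur complement formula gives
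$$\det G=\det(G_{E^\perp E^\perp})\cdot\det\big(((G^{-1})_{EE})^{-1}\big).$$
If $G\succeq I$, both matrices on the right dominate the identity. Take $E=\operatorname{span}\mathcal Z$ and $G$ feasible for $\mathcal X$. The first matrix is then feasible for $\Pi\mathcal X$, and the second for $\mathcal Z$. This proves (c). The same formula shows independence of the ambient space.

Let $G$ and $G'$ be feasible for $\mathcal X$ and $\mathcal X'$. For the inequality in (a), use $G+G'-I$ and the bound $\det(I+B+B')\le\det(I+B)\det(I+B')$ for $B,B'\succeq0$. The rest of (a) is immediate. For (b), use $G^{1/2}G'G^{1/2}$.

Part (d) follows from a change of variables, the formula $\Psi(\{x\})=2\log\max(1,|x|)$, and the formula $\Psi(a\mathbb B)=2\dim H\log\max(1,a)$.

For (e), let $G$ attain $\Psi(\mathcal X)$ and let $a>1$. The eigenvectors of $G$ with eigenvalue above $a^2$ span a subspace within distance $a$ of every point of $\mathcal X$. Hence $d(\mathcal X/a)\le\Psi(\mathcal X)/(2\log a)$. Apply this to $\mathcal X/\theta$ with $a=e^{1/\beta}$ and integrate. The resulting constant is $e\beta/2\le2\beta$. ∎

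The next estimate is standard in smoothed analysis; compare [7].

**Lemma 2.** *If an $r\times r$ matrix $B$ has independent $\sigma$-diffuse rows, then $\mathbb P(\|B^{-1}\|>L)\le2r^2/(\sigma L)$.*

*Proof.* A unit vector $u$ has a coordinate of size at least $r^{-1/2}$. For a $\sigma$-diffuse $c$, the variable $u^Tc$ therefore has density at most $\sqrt r/\sigma$. If $\|B^{-1}\|>L$, some row is within $\sqrt r/L$ of the span of the others. For each row this has probability at most $2r/(\sigma L)$. ∎

The following lemma is a matrix relative of the Dolzhenko–Spijker inequality [12]. Its proof uses the classical link between rational functions and Hankel operators of finite rank [13].

**Lemma 3.** *Let $R=R_0+tR_1$, where $R_0,R_1$ are fixed real matrices and $t$ has density $f\le1/\sigma$. For $\tau>0$, let $\Pi$ and $Q$ be the spectral projections of $RR^T$ and $R^TR$ for the interval $[0,\tau^2]$. Then*
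$$\mathbb E\|\Pi R_1Q\|_1\le2\sum_i\min\{\pi\tau/\sigma,\ s_i(R_1)\}.$$

*Proof.* Define
$$F(t)=\begin{pmatrix}R_0+tR_1\\ \tau I\end{pmatrix},\qquad F_1=\begin{pmatrix}R_1\\0\end{pmatrix},\qquad P(t)=F(t)F(t)^+,$$
and $\mathsf k(s,t)=(I-P(s))F_1F(t)^+$. Let $\mathcal T$ be the integral operator with kernel $\mathsf k$ on vector-valued $L^2(f\,dt)$. We bound its singular values in two ways.

First, $\mathcal T=\mathcal A_1F_1\mathcal A_2$, where
$$(\mathcal A_1y)(s)=(I-P(s))y,\qquad\mathcal A_2g=\int F(t)^+g(t)f(t)\,dt.$$
These operators have norms at most $1$ and $1/\tau$. Thus $\mathcal T$ has finite rank, and $s_i(\mathcal T)\le s_i(R_1)/\tau$.

Second, $(I-P(s))F(s)=0$ implies
$$\mathsf k(s,t)=\frac{(I-P(s))P(t)}{t-s}.$$
The bound on the Hilbert transform and $f\le1/\sigma$ give $\|\mathcal T\|\le\pi/\sigma$.

Choose measurable orthogonal matrices $O(t)$ with $\operatorname{tr}(O(t)\mathsf k(t,t))=\|\mathsf k(t,t)\|_1$. Let $\mathcal O$ be multiplication by $O(\cdot)$. By cyclicity of the trace,
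$$\mathbb E\|\mathsf k(t,t)\|_1=\operatorname{tr}(\mathcal A_2\mathcal O\mathcal A_1F_1)=\operatorname{tr}(\mathcal O\mathcal T)\le\sum_i\min\{\pi/\sigma,\ s_i(R_1)/\tau\}.$$

The upper left block of $I-P(t)$ is $\tau^2(RR^T+\tau^2I)^{-1}$, and $F^+F^{+T}=(R^TR+\tau^2I)^{-1}$. So $\mathsf k(t,t)$ has the same nonzero singular values as
$$\tau\,(RR^T+\tau^2I)^{-1/2}R_1(R^TR+\tau^2I)^{-1/2}.$$
Both $\Pi(RR^T+\tau^2I)^{1/2}$ and $(R^TR+\tau^2I)^{1/2}Q$ have norm at most $\sqrt2\,\tau$. Hence $\|\Pi R_1Q\|_1\le2\tau\|\mathsf k(t,t)\|_1$. ∎

One row may belong to many anchor sets, and then some of the denominators $|w_T|$ in (6) will be small. The next lemma controls all of them at once, at a cost that does not depend on their number.

**Lemma 4.** *Let $R_1,\dots,R_r$ be linear maps between two Euclidean spaces, and put $R(a)=\sum_pa_pR_p$. Suppose that $\lambda_i=s_i([R_1,\dots,R_r])\le1$ for all $i$. Let $c$ be $\sigma$-diffuse. There is a matrix $D=D(c)$ with*
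$$\mathbb E\|D\|_\alpha^\alpha\lesssim\sum_i\lambda_i^{\alpha/8}$$
*such that, almost surely,*
$$R(a)z/|w|\in D\mathbb B+\operatorname{range}R(c)$$
*for all $a,w,z$ satisfying $|a|\le1$, $w\ne0$, $|z|\le|c|$ and $R(c-w)z=0$.*

*Proof.* Put $\tau_q=\Lambda^{-q}$. For $q\ge1$, let $\Pi_q,Q_q$ be the projections of Lemma 3 for the matrix $R(c)$ and the threshold $\tau_q$. Let $\Pi_0$ and $Q_0$ be identities. Let $\Pi_\infty,Q_\infty$ project onto $\ker R(c)^T$ and $\ker R(c)$. Define
$$B_q=\tau_q^{-1}[\Pi_qR_1Q_q,\dots,\Pi_qR_rQ_q].$$
Then $\Pi_qR(a)Q_qz=\tau_qB_q(a\otimes z)$.

Apply Lemma 3 to each coordinate of $c$, conditionally on the others. This gives
$$\mathbb E\|B_q\|_1\le\Lambda\sum_i\min\{1,\lambda_i/\tau_q\},\qquad s_i(B_q)\le\lambda_i/\tau_q, \tag{15}$$
where the second bound and the case $q=0$ are immediate. Letting $\tau\to0$ in Lemma 3 shows that, almost surely, $\Pi_\infty R_pQ_\infty=0$ for all $p$. In particular, only finitely many $B_q$ are nonzero.

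**Construction of $D$.** We treat $|z|\le1$, and multiply by $|c|$ at the end. Write $w=tu$ with $t>0$ and $|u|=1$, so that $R(c)z=tR(u)z$. Put $z_q=(Q_q-Q_{q+1})z$ and $y_q=\tau_qz_q/t$. Then
$$\sum_q\tau_q^2|z_q|^2\le\Lambda^2|R(c)z|^2\le\Lambda^2t^2, \tag{16}$$
$$\Pi_\infty R(a)z/t=\Pi_\infty\sum_qB_q(a\otimes y_q). \tag{17}$$

If $t\ge\sqrt{\tau_q}$, then $|y_q|\le\sqrt{\tau_q}$.

Suppose instead that $t<\sqrt{\tau_q}$. Let $O_q=\tau_qR(c)^+(\Pi_q-\Pi_{q+1})$. Then $\|O_q\|\le\Lambda$, $y_q=O_qR(u)z$, and $O_q=O_q\Pi_p$ for $p\le q$. Expanding $z=Q_qz+\sum_{p<q}z_p$ gives
$$y_q=O_qB_q(u\otimes\tau_qQ_qz)+\sum_{p<q}O_qB_p(u\otimes\tau_pz_p).$$
By (16), the squared norms of the vectors in parentheses sum to at most $\tau_q^2+\Lambda^2t^2\le4\Lambda^2\tau_q$.

Accordingly, define
$$B_q'=2\Lambda\,I_r\otimes\big(O_q[B_0,\dots,B_q]\big),\qquad D_q=B_q[I,B_q'].$$
In both cases $B_q(a\otimes y_q)\in\sqrt{\tau_q}\,D_q\mathbb B$. Let $D$ be the concatenation of the matrices $|c|(q+2)\sqrt{\tau_q}\,D_q$ over $q\ge0$. Since $\sum_q(q+2)^{-2}<1$ and $\ker\Pi_\infty=\operatorname{range}R(c)$, equation (17) gives the required inclusion.

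**Size of $D$.** Put
$$n_q=\sum_i\min\{1,\lambda_i/\tau_q^2\}^\alpha\le e^{q/4}\sum_i\lambda_i^{\alpha/8}.$$
By (15) and $2r\le\Lambda$,
$$\mathbb E\|B_q\|_1\le\Lambda n_q,\qquad\mathbb E\|B_q'\|_1\le(q+1)\Lambda^4n_q,\qquad s_i(D_q)\le5\Lambda^2\lambda_i/\tau_q^2.$$

Let $\ell\le n_q$ be the number of indices with $\lambda_i\ge\tau_q^2$. The terms $i>\ell$ contribute at most $(5\Lambda^2)^\alpha n_q$ to $\|D_q\|_\alpha^\alpha$. For the other terms, the inequalities of Horn and Hölder give
$$\sum_{i\le\ell}s_i(D_q)^\alpha\le\ell^{1-2\alpha}\|B_q\|_1^\alpha\,(\ell+\|B_q'\|_1)^\alpha .$$
Multiply by $|c|^\alpha$ and apply Hölder's inequality to the expectation. Since $3\alpha\le1$, $\mathbb E|c|\le1$ and $\Lambda^\alpha=e$, we obtain
$$\mathbb E\big[|c|^\alpha\|D_q\|_\alpha^\alpha\big]\lesssim(q+2)^\alpha n_q.$$
Rotfel'd's inequality now yields
$$\mathbb E\|D\|_\alpha^\alpha\lesssim\sum_q(q+2)^{2\alpha}e^{-q/2}n_q\lesssim\sum_i\lambda_i^{\alpha/8}.\qquad∎$$

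**Lemma 5.** *The following holds if the absolute constant $\gamma_1$ is large enough. Let $\mathcal X\subseteq H$ be compact and absolutely convex. Let $K,W_1,\dots,W_N:H\to\mathbb R^{r\times r}$ be linear, with $\langle K\rangle\subseteq\mathcal X$ and $\langle W_\nu\rangle\subseteq5\mathcal X$. Let $P_\nu\ne I$ be orthogonal projections such that, at every point of $H$, $W_\nu=W_\nu P_\nu$ and $P_\nu W_\nu$ is skew-symmetric.*

*For a $\sigma$-diffuse vector $c$, put $w_\nu=(I-P_\nu)c$ and*
$$M_\nu=K\left(P_\nu+\frac{w_\nu w_\nu^T}{|w_\nu|^2}\right)+W_\nu\left(I-\frac{cw_\nu^T}{|w_\nu|^2}\right).$$
*Let $\Pi$ project orthogonally onto $\{x:c^TW_\nu(x)=0\text{ for all }\nu\}$, and let $\mathcal X'=\Pi\big(\mathcal X\cup\bigcup_\nu\langle M_\nu\rangle\big)$. Then*
$$\mathbb E\,\Phi(\mathcal X')\le\Phi(\mathcal X).$$

*Proof.* The claim is trivial if all $W_\nu$ vanish, so assume that they do not. Define
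$$\mathcal Y=\bigcup_\nu\langle W_\nu\rangle,\qquad\mathcal Z(c)=\left\{\frac{c^TW_\nu(\cdot)b}{5|c|}:\ |b|\le1,\ \nu\le N\right\}\subseteq\mathcal X.$$
For $z=(z_\nu)\in(\mathbb R^r)^N$, put $R(a)z=\sum_\nu a^TW_\nu(\cdot)z_\nu\in H$, and write $R(a)=\sum_pa_pR_p$. Then
$$E:=\ker\Pi=\operatorname{range}R(c)=\operatorname{span}\mathcal Z(c).$$

**Step 1: the gain from the measurement.** Let $c^{(1)},\dots,c^{(r)}$ be independent copies of $c$. By Lemma 2 and Markov's inequality, with probability at least $1/2$ their matrix has Frobenius norm at most $2\sqrt r$ and an inverse of norm at most $8r^2/\sigma$.

On this event, every $a$ with $|a|\le1$ can be written as $\sum_it_ic^{(i)}$ with
$$5\sum_i|t_i||c^{(i)}|\le80r^{5/2}/\sigma\le\Lambda^3.$$
So $\Lambda^{-3}\mathcal Y$ lies in the absolutely convex hull of $\bigcup_i\mathcal Z(c^{(i)})$. Since $\Lambda^{3\beta}\le2$, Lemma 1(a) and (d) give $\Phi(\mathcal Y)\le2\sum_i\Phi(\mathcal Z(c^{(i)}))$. Taking expectations,
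$$\mathbb E\,\Phi(\mathcal Z(c))\ge\frac{\Phi(\mathcal Y)}{4r}. \tag{18}$$

**Step 2: an ellipsoid for $\mathcal Y$ at one scale.** Fix $\theta>0$ and let $G$ attain $\Psi(\mathcal X/\theta)$. A bar will denote the image under $\theta^{-1}G^{-1/2}$. Thus $\bar{\mathcal X}\subseteq\mathbb B$ and $\bar{\mathcal Y}\subseteq5\mathbb B$. Put
$$d_q=d(\Lambda^q\mathcal Y/\theta),\qquad\mu=\sum_{q\ge0}e^{-q/16}d_q>0.$$

Because $G^{-1/2}$ is a contraction, some subspace of dimension at most $d_q$ is within $\Lambda^{-q}$ of every point of $\bar{\mathcal Y}$. Let $F_q$ be the sum of these subspaces for the indices $0,\dots,q$, and let $F_{-1}=\{0\}$. The $F_q$ stabilize at a subspace containing $\bar{\mathcal Y}$.

Let $\Delta_q$ project orthogonally onto $F_q\cap F_{q-1}^\perp$. It has rank at most $d_q$, and $|\Delta_qy|\le\Lambda^{1-q}$ for $y\in\bar{\mathcal Y}$. Hence $\Sigma=\sum_q(q+2)\Lambda^{1-q}\Delta_q$ satisfies
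$$\bar{\mathcal Y}\subseteq\Sigma\mathbb B,\qquad\|\Sigma\|\le2\Lambda,\qquad\|\Sigma\|_\alpha^\alpha+\|\Sigma\|_{\alpha/8}^{\alpha/8}\lesssim\mu. \tag{19}$$
None of these objects depends on $c$.

**Step 3: the new functionals.** Give $(\mathbb R^r)^N$ the Euclidean seminorm
$$|z|_*^2=4r\Lambda^2\sum_p|\Sigma^+\bar R_pz|^2 .$$
The range of each $\bar R_p$ lies in that of $\Sigma$, so we may pass to the quotient by the null vectors. In this norm, $[\bar R_1,\dots,\bar R_r]$ is $\Sigma$ times a map of norm at most $1/(2\Lambda)$. Its singular values are therefore at most $s_i(\Sigma)/(2\Lambda)\le1$. Lemma 4 supplies a matrix $D$ with $\mathbb E\|D\|_\alpha^\alpha\lesssim\mu$.

Let $z$ have $c$ in position $\nu$ and zero elsewhere. By (19), $|z|_*\le2r\Lambda|c|\le\Lambda^2|c|$. By skew-symmetry,
$$R(c-w_\nu)z=c^TP_\nu W_\nu(\cdot)c=0.$$
Lemma 4 thus gives $\bar R(a)z/|w_\nu|\in\Lambda^2D\mathbb B+\bar E$ for all $|a|\le1$.

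For $|a|,|b|\le1$, the functional $a^TM_\nu(\cdot)b$ is the sum of an element of $\langle K\rangle$, an element of $\mathcal Y$, and
$$-\frac{w_\nu^Tb}{|w_\nu|}\cdot\frac{R(a)z}{|w_\nu|}.$$
Consequently, for all $\nu$ at once,
$$\overline{\langle M_\nu\rangle}\subseteq\mathcal U+\bar E,\qquad\text{where }\ \mathcal U=\overline{\langle K\rangle}+B\mathbb B,\quad B=\sqrt2\,[\Sigma,\Lambda^2D]. \tag{20}$$
By Rotfel'd's inequality, $\mathbb E\|B\|_\alpha^\alpha\lesssim\mu$.

**Step 4: the cost of the new functionals.** Let $P$ project orthogonally onto the span of $\overline{\langle K\rangle}$. It has rank at most $r^2$. Since $\overline{\langle K\rangle}\subseteq\mathbb B$, for $0<\xi\le1$ every $u\in\mathcal U$ satisfies
$$uu^T\preceq(1+\xi)P+(1+\xi^{-1})BB^T\preceq I+\xi P+(2/\xi)BB^T.$$
Using $\log(1+y)\le(2/\alpha)y^{\alpha/2}$, we get
$$\Psi(\mathcal U)\le r^2\xi+\frac2\alpha\left(\frac2\xi\right)^{\alpha/2}\|B\|_\alpha^\alpha .$$
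Choose $\xi=\min(1,\mu)/r^2$, and note that $(2r^2)^{\alpha/2}\le e$. Then
$$\mathbb E\,\Psi(\mathcal U)\lesssim\frac{\mu+\sqrt\mu}{\alpha}\lesssim\frac1\alpha\sum_{q\ge0}e^{-q/32}\,d(\Lambda^q\mathcal Y/\theta). \tag{21}$$
The last inequality uses $\sqrt{d_q}\le d_q$, which holds because the $d_q$ are integers.

**Step 5: integration over scales.** By (20), $\mathcal X'/\theta\subseteq\Pi(\mathcal X/\theta\cup G^{1/2}\mathcal U)$. Lemma 1(c) and (b) give
$$\Psi(\mathcal X'/\theta)+\Psi(\mathcal Z(c)/\theta)\le\Psi(\mathcal X/\theta)+\Psi(\mathcal U).$$
Take expectations, insert (21), and integrate against $\theta^{\beta-1}d\theta$. By Lemma 1(d) and (e), and since $\beta\le\alpha/64$,
$$\int_0^\infty d(\Lambda^q\mathcal Y/\theta)\,\theta^{\beta-1}d\theta\le2\beta\Lambda^{q\beta}\Phi(\mathcal Y)\le2\beta e^{q/64}\Phi(\mathcal Y).$$
The sum over $q$ converges. Together with (18), this gives an absolute constant $\gamma_2$, independent of $\gamma_1$, such that
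$$\mathbb E\,\Phi(\mathcal X')\le\Phi(\mathcal X)+\left(\frac{\gamma_2\beta}{\alpha}-\frac1{4r}\right)\Phi(\mathcal Y).$$
Since $\beta/\alpha=1/(\gamma_1r)$, the choice $\gamma_1=\max(64,4\gamma_2)$ completes the proof. ∎
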